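# Capture-recapture without mixing: analysis of respondent-driven sampling seeded from the first list

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capture-recapture when the second sample is obtained by respondent-driven sampling (RDS). The usual degree-weighted estimator supposes that the referral chains have reached equilibrium. We show that this supposition can be removed by drawing the seeds at random from the first list. We assume reciprocal ties, correctly reported degrees and uniform choice among contacts.

When people may be recruited more than once, we give an estimator based on $2r$ waves whose mean, on every network and for every list, is exactly $N(1-\varepsilon_r)$. Here $\varepsilon_r$ is the chance that $r$ waves from a random person miss the list. In general $2r-1$ waves do not suffice. Without replacement, the estimator is consistent if first-stage captures are independent with probabilities bounded below, a degree moment is bounded, and the network has large minimum degree or few short cycles.

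We also find the exact sample-size threshold for a short list, whose share of the population has known order $a\to0$. Assume sampling with replacement, a fixed number of coupons, comparable degrees and a coverage condition on the list. Then $n$ interviews allow uniformly consistent estimation if and only if $an$ outgrows every power of $\log(1/a)$. None of the results assumes a spectral gap, connectedness or a random graph model.

## 1 Introduction

Two incomplete lists do not determine the size $N$ of a population whose members differ in catchability in an unknown way [1]. Berchenko, White, Wejnert and Frost [2] showed that it is enough to understand one of the lists. If the second sample includes each person with probability proportional to an observed covariate, a weighted Lincoln-Petersen estimator is consistent whatever the capture probabilities of the first.

Their application is RDS [3], in which a few seeds pass coupons to their contacts, who pass on coupons in turn. The covariate is the network degree, because a random walk at equilibrium visits people in proportion to their degrees. But a survey with several coupons per respondent has only logarithmically many waves, and one bottleneck can keep it far from equilibrium [4].

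Later theory addresses this by restricting the network or by paying for slow mixing. The estimators of [5, 6, 7] are derived under random graph models. The variance bounds of [8, 9] concern stationary seeds and depend on the spectrum of the walk. Ben-Hamou, Oliveira and Peres [10] estimate the size of an arbitrary connected graph from walks started at one vertex. Their cost grows with the relaxation and mixing times, and they show that it must.

The closest earlier work uses return times instead. By Kac's lemma [11], a walk that starts in a known set and runs until it returns gives an unbiased estimate of the size of a graph. This was used by Massoulié et al. [12] for a single vertex, and by Avrachenkov, Ribeiro and Sreedharan [13] for a set. With comparable degrees, a set holding a fraction $\alpha$ of the population calls for unbroken chains of mean length of order $1/\alpha$. Depth is what RDS lacks. Link-tracing from a partial frame has also been studied, under a model for the links [14].

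Here we obtain guarantees free of mixing from branching surveys whose depth is of order $\log(1/\alpha)$, when the list is spread through the network. The seeds are drawn from the first list. This departs from the standard requirement that the two sources be independent [15].

Our estimator shares each person's unit of weight among nearby list members, as in multiplicity sampling [16], but it does so on the recruitment tree. Its analysis uses the mass-transport principle [17], which has been applied to branching walks in [18] and is closely related to Kac's lemma for groups [19]. These tools are not new. To our knowledge the estimators and the two thresholds are.

Section 2.1 defines the design and the estimator. Section 2.2 gives its exact mean and its consistency without replacement, and section 2.3 shows that its number of waves cannot be reduced. Section 3 determines the number of interviews needed for a short list. Section 4 discusses limitations, and the proofs are in the appendix.

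## 2 Theory

### 2.1 Setting and notations

The population is a simple undirected graph on $N$ people, with degrees $d_x\ge1$. It need not be connected. Put
$$\Delta=\frac{d_{\max}}{d_{\min}},\qquad \mu=\frac1N\sum_x\frac{d_x^2}{d_{\min}^2}.$$
The first stage produces a nonempty list $A$ of known size, and $\alpha=|A|/N$.

We draw $s$ seeds independently and uniformly from $A$ and run $h$ waves. Each seed makes $m+1$ recruits and every later respondent makes $m$, where $m\ge2$. Thus all inner nodes of a recruitment tree have $m+1$ neighbours. We consider three recruitment rules.

* **Markov rule.** Each recruit is an independent uniform contact of the recruiter. This is the model of [4, 8, 9].
* **Non-backtracking rule.** A respondent chooses distinct contacts uniformly, excluding the respondent's own recruiter. This needs $d_{\min}\ge m+1$.
* **Field rule.** Seeds and recruits are chosen as above, but among people not yet in the survey. This is sampling without replacement.

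Under the first two rules the trees are independent, and a person may occupy several nodes. By redrawing a choice that repeats a person, the field rule can be coupled with either of them so that the surveys agree until the first repeat.

Let $X_v$ be the person at node $v$, and let $I_v$ indicate that $X_v\in A$. The data are $|A|$, the trees, the degree and the indicator at each node, and which nodes hold the same person.

With $\omega_v=1/d_{X_v}$, the estimator of [2] is
$$\hat N_{adj}=|A|\,\frac{\sum_v\omega_v}{\sum_w\omega_wI_w}.$$
We give each respondent a separate denominator. Fix $r\ge1$. Let $B(v)$ be the set of nodes within distance $r$ of $v$ in its tree, following edges in both directions. Its size is
$$b=b_r=1+(m+1)\frac{m^r-1}{m-1}\le3m^r .$$
For a tree with seed $o$, put
$$D_v=\sum_{w\in B(v)}\omega_wI_w,\qquad Z=\sum_{v\in B(o)}\frac{\omega_v}{D_v}.$$
This uses $2r$ waves. No denominator vanishes, since each includes the seed. With $Z_1,\dots,Z_s$ the values for the $s$ trees, our estimator is
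$$\hat N_{loc}=\frac{|A|}{s}\sum_{i=1}^sZ_i. \tag{1}$$

Finally, let $\rho_r(x)$ be the probability that a tree started from $x$ contains a list member in waves $0,\dots,r$, and put
$$\varepsilon_r=1-\frac1N\sum_x\rho_r(x).$$

### 2.2 Mean and convergence of $\hat N_{loc}$

**Theorem 1.** *Under the Markov or the non-backtracking rule, for every network and every list,*
$$\mathbb E\,\hat N_{loc}=N(1-\varepsilon_r) \tag{2}$$
*and*
$$\mathbb E\Big(\frac{\hat N_{loc}}N-1\Big)^2\le\varepsilon_r^2+\frac{\alpha b}{s}\min(\Delta,b\mu). \tag{3}$$

*Proof.* See appendix.

**Remark 1.** Suppose at least a fraction $p$ of everyone's contacts are listed. Under the Markov rule each recruit is then listed with conditional probability at least $p$, so $\varepsilon_r\le(1-p)^{b-1}$. For $p=0.2$, two coupons and six waves give a relative bias below one per cent, whatever the bottlenecks.

**Remark 2.** Identity (2) allows recruitment activity to differ between people. Let each person $x$ have an unknown law $\nu_x$ on $\{0,\dots,d_x-1\}$; under the Markov rule any finite support is allowed. A node $v$ draws $k_v$ from $\nu_{X_v}$ and makes $k_v$ recruits, or $k_v+1$ if it is a seed. Then (2) holds with $\omega_v=(k_v+1)/d_{X_v}$. These weights require counting the recruits made by wave $2r$.

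**Remark 3.** If the term of $v$ in $Z$ is multiplied by a trait $y(X_v)$, the mean of (1) becomes $\sum_xy(x)\rho_r(x)$. So population totals, such as the number infected, can be estimated in the same way.

We now return to a random first stage with unknown capture probabilities, as in [2], and to sampling without replacement. A sequence of networks has *few short cycles* if, for each $k$, the proportion of people whose $k$-neighbourhood contains a cycle tends to zero.

**Theorem 2.** *Given $m\ge2$ and $\beta,\mu_0,\epsilon>0$, there are $r$ and $s$ with the following property. Take any sequence of networks with $N\to\infty$, $d_{\min}\ge m+1$ and $\mu\le\mu_0$, which has few short cycles or satisfies $d_{\min}\to\infty$. Let the first stage capture people independently, with arbitrary probabilities $\beta_x\ge\beta$. Then under the field rule*
$$\limsup_{N\to\infty}\ \mathbb P\big(|\hat N_{loc}/N-1|>\epsilon\big)\le\epsilon .$$

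*Proof.* See appendix.

The number of interviews does not depend on $N$. For $\epsilon\le1/2$ the proof uses $2\log_m(\beta^{-1}\log(1/\epsilon))+O(1)$ waves. Letting $r$ and $s$ grow slowly enough gives consistency.

**Remark 4.** Convenience seeds would not do. Build a population from disjoint cliques of equal size, of two kinds, in which a quarter or a half of the members are listed. Having $4k$ and $k$ cliques of the two kinds gives the same $|A|$ as having $2k$ and $2k$, although the sizes are in the ratio $5:4$. Suppose each seed chooses a kind by a fair coin and is uniform within that kind. Then the two data sets have the same law until two seeds share a clique, however many waves are run.

### 2.3 The number of waves

If everyone is within $r$ steps of the list, one might expect $r$ waves to be enough. In general every one of the $2r$ waves is needed.

**Theorem 3.** *For all $m\ge2$, $r,s\ge1$ and $\delta>0$, there are two connected $(m+1)$-regular networks, with lists of equal size, such that:*

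*(a) both have $\varepsilon_r=0$ under the non-backtracking rule;*

*(b) their sizes differ by a factor greater than $(m+1)/2$;*

*(c) under the non-backtracking or the field rule, the laws of the data from $2r-1$ waves are within $\delta$ in total variation.*

*Proof.* See appendix.

## 3 Estimation from short lists

### 3.1 The threshold for a fixed number of coupons

When $\alpha$ is small, a ball needs at least about $1/\alpha$ nodes to contain a list member. A full tree of $2r$ waves then has about $1/\alpha^2$ nodes. A random sample would need only a large multiple of $1/\alpha$. We now determine how much of this gap is unavoidable.

Let $P$ be the transition operator of the random walk and $\pi$ its degree-proportional stationary law. Write $\pi(g)=\sum_x\pi(x)g(x)$. Fix $m\ge2$, an integer $t_0\ge1$ and a constant $M>1$. Let $f$ be the density, with respect to $\pi$, of a given respondent in wave $t_0$ under the Markov rule. Denote by $\mathcal C(a)$ the class of networks and lists with
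$$a/M\le\alpha\le Ma,\qquad\Delta\le M,\qquad\pi(f^2)\le M,\qquad\pi(1/f)\le M. \tag{4}$$

The last two inequalities are the coverage condition. They hold, for instance, on a regular network where everyone has a fraction between $\alpha/M$ and $M\alpha$ of their contacts listed. They permit arbitrarily many components. They do place everyone within $t_0$ steps of the list, so degrees must grow as $a\to0$.

**Theorem 4.** *Let $a\to0$ along a sequence, and let $n=n(a)$. Under the Markov rule the following are equivalent.*

*(i) There are $s(a)$ and $h(a)$, giving at most $n$ nodes in all, and estimators $\tilde N$, which may depend on $a$, $M$ and $t_0$, such that for every $\epsilon>0$*
$$\sup_{\mathcal C(a)}\mathbb P\big(|\tilde N/N-1|>\epsilon\big)\to0 .$$

*(ii)*
$$\frac{\log(an)}{\log\log(1/a)}\to\infty .$$

*Condition (ii) remains necessary on connected regular networks, and under the other two rules.*

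*Proof.* See appendix.

The product $an$ is the order of the expected number of recaptures. Thus $a^{-1-o(1)}$ interviews suffice with no mixing at all. On the other hand, no fixed power of $\log(1/a)$ recaptures is enough.

### 3.2 Unequal numbers of coupons

The logarithmic cost disappears if the investigator may withhold coupons. For each seed, choose a position $v$ uniformly from $B(o)$ before the survey starts. Issue only the coupons needed to fill $B(v)$, and replace $Z$ by $b\,\omega_v/D_v$, with weights $\omega=1/d$. Each tree now has $b$ nodes. The device is related to the exchangeable Monte Carlo tests of Besag and Clifford [20].

**Corollary 1.** *Formulas (2) and (3) hold for this design. Under the Markov rule, if $a\to0$ and $an\to\infty$, then $r$ and $s$ can be chosen with $sb\le n$ so that the relative mean squared error is $O((an)^{-1/2})$, uniformly on $\mathcal C(a)$.*

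*Proof.* See appendix.

## 4 Discussion

In [2] the first list may be arbitrary, but the recapture sample must be at equilibrium. Seeding from the list replaces equilibrium by the requirement that most people are a few referrals away from a list member. Identity (2) also says what happens when this fails: the mean falls below $N$ by exactly the expected number of people not reached. The list holder need only report $|A|$ and invite $s$ members chosen at random.

There are several limitations. The error bound decreases with the number of seeds, so the design favours many shallow trees. This is inherent when the network may be a union of cliques, since each tree then sees one clique. If many respondents recruit nobody, Remark 2 still applies, but $\varepsilon_r$ need not be small. Theorem 2 does not cover sparse networks with many short cycles, and sufficiency in Theorem 4 is proved only for the Markov rule. We do not treat misreported degrees or preferential recruitment, and we have not tested the estimators on field data. The estimator behind Theorem 4 has large constants and serves to locate the threshold. The one intended for use is (1), or its version in section 3.2.

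## 5 Appendix

### 5.1 Proof of Theorem 1

We work in the setting of Remark 2, with trees continued indefinitely. When $k_v\equiv m$, its weights differ from $1/d$ by a constant, which cancels in $Z$. Write $\mathbb E_x$ for a tree whose seed $o$ is the person $x$.

**Lemma 1.** *Let $\Phi(v,w)\ge0$ depend on two nodes and on the tree with its people, but not on the position of the seed or the order of recruits. Then*
$$\sum_x\mathbb E_x\sum_v\omega_v\Phi(o,v)=\sum_x\mathbb E_x\sum_v\omega_v\Phi(v,o).$$

*Proof.* The terms with $v=o$ agree. Put $e=0$ for the Markov rule and $e=1$ for the non-backtracking rule. Fix $j\ge1$, a walk $x_0,\dots,x_j$ (non-backtracking if $e=1$), and numbers $k_0,\dots,k_j$.

Starting from $x_0$, consider the nodes $v$ in wave $j$ whose line of ancestors carries these people and these numbers. Their expected number, multiplied by $\omega_v$, is
$$\frac{k_0+1}{d_{x_0}}\cdot\frac{k_j+1}{d_{x_j}}\cdot\prod_{i=0}^j\nu_{x_i}(k_i)\cdot\prod_{i=1}^{j-1}\frac{k_i}{d_{x_i}-e}.$$
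This is unchanged when the walk is reversed.

Given such a line, its two ends have $k_0$ and $k_j$ further neighbours in the tree, and its $i$th inner node has $k_i-1$. If $e=0$, these are independent uniform contacts. If $e=1$, they form a uniform set of distinct contacts avoiding the node's neighbours on the line. Each then recruits independently by the same rule. This description is also unchanged by reversal. Summing over walks and numbers proves the lemma. ∎

For a function $y\ge0$, apply the lemma to
$$\Phi(w,v)=\frac{y(X_v)\,I_w\,\mathbf 1\{w\in B(v)\}}{D_v},\qquad 0/0=0 .$$
The left side is $\sum_{x\in A}\mathbb E_x\sum_{v\in B(o)}y(X_v)\omega_v/D_v$. The right side is
$$\sum_xy(x)\,\mathbb E_x\frac{\sum_{v\in B(o)}\omega_vI_v}{D_o}=\sum_xy(x)\,\mathbb P_x(D_o>0)=\sum_xy(x)\rho_r(x).$$
By linearity this proves (2) and Remarks 2 and 3.

Now let $k_v\equiv m$. Since $D_v\ge\omega_o$, we have $0\le Z\le b\,d_{X_o}/d_{\min}$. Hence
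$$\mathbb EZ^2\le b\Delta\,\mathbb EZ\le b\Delta/\alpha\qquad\text{and}\qquad\mathbb EZ^2\le b^2\mu/\alpha .$$
The variance of $\hat N_{loc}/N$ is at most $\alpha^2\mathbb EZ^2/s$, which gives (3). ∎

### 5.2 Proof of Theorem 2

Fix $r$ and $s$, and use the non-backtracking rule first. Let $\gamma_N$ be the probability that $2r$ waves from a uniformly chosen person contain a repeat. If $d_{\min}\to\infty$, then $\gamma_N=O(1/d_{\min})$. If there are few short cycles, then $\gamma_N\to0$ because a repeat requires a cycle in the $2r$-neighbourhood of the seed.

A tree started from a uniform person is independent of $A$. If its first $r$ waves hold $b$ distinct people, they all miss $A$ with probability at most $(1-\beta)^b$. Thus $\mathbb E\varepsilon_r^2\le(1-\beta)^b+\gamma_N$.

By Chebyshev's inequality, $|A|\ge\beta N/2$ with probability tending to one. Fix such a list. A tree seeded from it contains a repeat with probability at most $2\gamma_N/\beta$.

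The non-backtracking walk preserves the uniform law on directed edges. Therefore a given node holds $x$ with probability at most $d_x/(|A|d_{\min})$. Two given nodes in different trees thus hold the same person with probability at most $\mu N/|A|^2\to0$.

So the field survey agrees with the non-backtracking survey with probability tending to one. By (3) and Markov's inequality, the limit superior in the theorem is at most
$$\epsilon^{-2}\big((1-\beta)^b+b^2\mu_0/s\big).$$
Choose $r$ and then $s$ so that each term in the bracket is at most $\epsilon^3/2$. ∎

### 5.3 Proof of Theorem 3

Let $T_j$ be the ball of radius $j$ in the infinite $(m+1)$-regular tree. It has $b_j$ vertices, and $e_j=(m+1)m^j$ edges leave it.

There are finite bipartite graphs with any two prescribed degrees, both at least 3, and arbitrarily large girth [21]. Take connected ones of girth greater than $4r$: a graph $\mathcal H$ with both degrees $e_r$, and a graph $\mathcal H'$ with degrees $e_{r-1}$ and $m+1$.

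The first network replaces every vertex of $\mathcal H$ by a copy of $T_r$. The second replaces every vertex on the first side of $\mathcal H'$ by a copy of $T_{r-1}$. In both, the list consists of the centres of the copies. A connected graph with a cycle has a connected $k$-fold cover for each $k$, and covers do not decrease girth. We can therefore make the two lists equal in size and as large as we please.

Both networks are $(m+1)$-regular, and everyone is within distance $r$ of the list. The non-backtracking rule follows every available edge, so (a) holds. The sizes are $|A|b_r$ and
$$|A|\,(b_{r-1}+m^{r-1})=2|A|\,\frac{m^r-1}{m-1},$$
which gives (b).

In both networks list members are at least $2r$ apart, and the girth exceeds $4r$. A tree of $2r-1$ waves thus shows no repeat, and no list member except its seed. The two data sets are identical unless different trees meet, which has probability $O(1/|A|)$. This gives (c). ∎

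### 5.4 Proof of Theorem 4: sufficiency

Put $L=\log_m(1/a)$ and $Q=P^2$. Norms and inner products are those of $L^2(\pi)$, in which $0\le Q\le I$. Let $\bar d$ be the mean degree. The uniform laws on the population and on the list have densities
$$u=\bar d/d,\qquad f_0=u\mathbf 1_A/\alpha .$$
By reversibility $f=P^{t_0}f_0$. By (4), $1/M\le u\le M$, $\|u\|^2\le M$ and $\|f_0\|^2\le M^2/a$.

The proof has two steps. First, the ratio $Q^\tau u/Q^\tau f$ is an almost correct weight for most scales $\tau$. Second, it can be estimated at scales beyond the depth of the survey, by extrapolating from the last few waves.

For $T>0$ define a truncated ratio by $\psi_T(p,q)=p/\max(q,p/T)$ if $p>0$, and $\psi_T(p,q)=0$ otherwise. It takes values in $[0,T]$. With $\Gamma=2M(T+T^2)$,
$$|\psi_T(p,q)-\psi_T(p',q')|\le\Gamma\,(|p-p'|+|q-q'|)\qquad\text{whenever }p\ge1/M. \tag{5}$$
For $p'\ge1/(2M)$ this follows by bounding the partial derivatives. Otherwise the right side is at least $T$.

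**Lemma 2.** *For integers $H,K\ge1$, let $\tau_k=2^kH$ and $\phi_k=\psi_T(Q^{\tau_k}u,Q^{\tau_k}f)$. Then*
$$\frac1K\sum_{k=0}^{K-1}|\pi(f\phi_k)-1|\le\frac{M^3}T+\frac{2\Gamma M}{\sqrt K}.$$

*Proof.* We use an energy argument over scales, of the kind familiar from regularity lemmas. Fix $k$ and write $\tilde u=Q^{\tau_k}u$ and $\tilde f=Q^{\tau_k}f$. Then
$$0\le\tilde u-\tilde f\phi_k=(\tilde u-T\tilde f)_+\le\tilde u^2/(T\tilde f).$$
Jensen's inequality gives $\pi(1/\tilde f)\le M$. Since $\pi(\tilde u)=1$, we obtain $|\pi(\tilde f\phi_k)-1|\le M^3/T$.

Next let
$$\mathcal E_k(g)=\langle g,(I-Q^{\tau_k})g\rangle=\tfrac12\sum_{x,x'}\pi(x)Q^{\tau_k}(x,x')\,(g(x)-g(x'))^2 .$$
As $0\le I-Q^{\tau_k}\le I$,
$$|\pi((f-\tilde f)\phi_k)|=|\langle f,(I-Q^{\tau_k})\phi_k\rangle|\le\sqrt{M\,\mathcal E_k(\phi_k)} .$$
By (5), $\mathcal E_k(\phi_k)\le2\Gamma^2(\mathcal E_k(\tilde u)+\mathcal E_k(\tilde f))$. Moreover
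$$\mathcal E_k(\tilde f)=\langle f,(Q^{2\tau_k}-Q^{3\tau_k})f\rangle\le\langle f,(Q^{2\tau_k}-Q^{2\tau_{k+1}})f\rangle .$$
These bounds telescope to at most $M$, and likewise for $u$. Hence $\sum_k\mathcal E_k(\phi_k)\le4\Gamma^2M$, and the Cauchy-Schwarz inequality finishes the proof. ∎

For a node $v$ other than a seed, let $\mathrm{Av}_t(g)$ be the average of $g$ over its $m^t$ descendants $t$ waves below it.

**Lemma 3.** *Fix $k\ge0$ and $\eta>0$. There are constants $J$ and $C$ and, for each $H\ge1$, coefficients $w_H,\dots,w_{H+J}$, none depending on the network or on $a$, such that*
$$\hat u=\sum_jw_j\mathrm{Av}_{2j}(u),\qquad\hat f=\sum_jw_j\mathrm{Av}_{2j+t_0}(f_0)$$
*satisfy, when $X_v$ has law $\pi$,*
$$\mathbb E\big(\hat u-Q^{\tau_k}u(X_v)\big)^2+\mathbb E\big(\hat f-Q^{\tau_k}f(X_v)\big)^2\le\eta+\frac CH+\frac{CH^{2J}}{a\,m^{2H}} .$$

*Proof.* We treat $\hat f$. The argument for $\hat u$ is the same, with $u$ in place of $f_0$ and $t_0=0$.

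The Laguerre polynomials satisfy $|e^{-t}\mathcal L_j(2t)|\le1$ for $t\ge0$. Their generating function gives
$$e^{-2^kt}=(1-\gamma)\sum_{j\ge0}\gamma^je^{-t}\mathcal L_j(2t),\qquad\gamma=\frac{2^k-1}{2^k+1}$$
(see [22] for both facts). So for any $\eta'>0$ there is a polynomial $\Pi$, of some degree $J$, with $\sup_{t\ge0}|e^{-t}\Pi(t)-e^{-2^kt}|\le\eta'$. Define the coefficients by
$$U(z)=z^H\,\Pi(H(1-z))=\sum_jw_jz^j .$$
Then $\sum_j|w_j|\le CH^J$.

For $z\in[0,1]$ and $t=H(1-z)$ we have $0\le e^{-t}-z^H\le t^2e^{-t}/H$. Hence $|U(z)-z^{\tau_k}|\le\eta'+C/H$. The mean of $\hat f$ given $X_v$ is $U(Q)f(X_v)$. By the spectral theorem, the mean squared bias is at most $M(\eta'+C/H)^2$.

For the variance, reveal the descendants of $v$ one wave at a time. Put
$$g_i=\sum_{j:\,2j+t_0\ge i}w_jP^{2j+t_0-i}f_0 .$$
The $i$th martingale increment of $\hat f$ is $\mathrm{Av}_i(g_i)-\mathrm{Av}_{i-1}(Pg_i)$. By conditional independence and stationarity, its mean square is $m^{-i}\langle g_i,(I-Q)g_i\rangle$. For $i\le2H$ we have $g_i=P^{2H-i}\Pi(H(I-Q))f$. There are three ranges.

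* For $i\le H$, the inner product is at most $M\sup_z(1-z)z^H\Pi(H(1-z))^2\le C/H$.
* For $H<i\le2H$, it is at most $CH^{2J}$. These terms contribute at most $CH^{2J}m^{-H}=O(1/H)$.
* For $i>2H$, it is at most $CH^{2J}\|f_0\|^2$. These terms contribute $O(H^{2J}/(am^{2H}))$.

Add the contributions and take $\eta'$ small. ∎

We now define the estimator. Fix $T_0$, $K$ and $\eta$, and take one $J$ that serves in Lemma 3 for all $k<K$. Let $H$ be the least integer with $am^{2H}\ge L^{2J+1}$, so that $H\sim L/2$. Run $h=2H+2J+2t_0$ waves.

In each tree take a predetermined node $v$ of wave $t_0$. With the coefficients $w^{(k)}$ for scale $k$, compute
$$Z^*=\frac1K\sum_{k<K}\psi_{T_0/a}\Big(\sum_jw^{(k)}_j\mathrm{Av}_{2j}(1/d),\ \sum_jw^{(k)}_j\mathrm{Av}_{2j+t_0}(\mathbf 1_A/d)\Big).$$
Let $\tilde N$ be $|A|$ times the average of $Z^*$ over the trees. Rescaling gives
$$\alpha Z^*=\frac1K\sum_{k<K}\psi_T(\hat u_k,\hat f_k),\qquad T=T_0\alpha/a\in[T_0/M,\,MT_0].$$

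The person $X_v$ has density $f$. By Cauchy-Schwarz, a mean absolute error under this law is at most $\sqrt M$ times the root mean square error under $\pi$. So (5) and Lemmas 2 and 3 give, uniformly on $\mathcal C(a)$,
$$|\mathbb E\,\alpha Z^*-1|\le\frac{M^4}{T_0}+\frac{2\Gamma M}{\sqrt K}+\Gamma\sqrt{2M(\eta+o(1))},$$
where $\Gamma$ is evaluated at $T=MT_0$. Also $\mathrm{Var}(\tilde N/N)\le M^2T_0^2/s$.

Given $\epsilon$, choose $T_0$, $K$, $\eta$ and $s$ in that order. Then $\mathbb P(|\tilde N/N-1|>\epsilon)\le\epsilon$ throughout $\mathcal C(a)$ for all small $a$. The survey has $O(L^{2J+1}/a)$ nodes, which under (ii) is eventually at most $n$. Letting $\epsilon$ decrease slowly enough proves (i). ∎

### 5.5 Proof of Theorem 4: necessity

If (ii) fails, there is an integer $J\ge1$ with $an\le L^J$ along a subsequence. Take any $s$ and $h$ within the budget and put $R=am^h$, so that $sR\le L^J$. We construct two members of $\mathcal C(a)$ whose data laws merge, while the ratio of their sizes tends to $e^c$. The constant $c>0$, and all implied constants, depend only on $J$, $M$ and $m$.

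**Lemma 4.** *For random subsets $S$ and $S'$ of a finite set, the total variation distance between their laws is at most*
$$\sum_w|\mathbb P(w\in S)-\mathbb P(w\in S')|+2\,\mathbb E\big[|S|(|S|-1)\big]+2\,\mathbb E\big[|S'|(|S'|-1)\big].$$

*Proof.* The distance is at most $\sum_{E\ne\emptyset}|\mathbb P(S=E)-\mathbb P(S'=E)|$. Both $\mathbb P(|S|\ge2)$ and $\sum_w(\mathbb P(w\in S)-\mathbb P(S=\{w\}))$ are at most $\mathbb E[|S|(|S|-1)]$. The same holds for $S'$. ∎

**Gaussian populations.** We begin with a continuum model, a tree-indexed version of the log Gaussian Cox process [23]. Put $\delta=\min(1,\frac12\log M)$. Take $\theta\in[ae^{-\delta},a]$ and a finite sum
$$F(t)=\sum_ic_i\lambda_i^t,\qquad c_i\ge0,\quad0<\lambda_i<1,\quad F(0)\le\delta .$$
A person has a standard normal vector $\xi$. A recruit of that person has coordinates $\lambda_i\xi_i+\sqrt{1-\lambda_i^2}\,\zeta_i$, with fresh standard normal $\zeta_i$. Given the vectors, people are listed independently with probability $\min(1,\Lambda)$, where
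$$\Lambda=\theta\exp\Big(\sum_i\sqrt{c_i}\,\xi_i-F(0)/2\Big).$$
The pair $(\xi,I)$ is a reversible chain. A seed is a stationary person conditioned to be listed.

Since $\mathbb E\Lambda=\theta$ and $\mathbb E\Lambda^2=\theta^2e^{F(0)}$, we have $\alpha=\theta(1+O(a))$. The function $f$ is a conditional expectation of $\min(1,\Lambda)/\alpha$. By Jensen's inequality, both $\pi(f^2)$ and $\pi(1/f)$ are at most $e^\delta+o(1)$. So the conditions on $\alpha$ and $f$ in (4) hold strictly for small $a$.

Put $k=4J+2$. By Hermite interpolation and scaling, there are $c>0$ and a polynomial $\Psi$ with these properties:

* $\Psi(0)=0$, and the absolute values of its coefficients sum to at most $\delta$;
* $\Psi-c$ has a zero of order at least $k$ at $e^{-1}$;
* $\Psi$ has a zero of order at least $k$ at $e^{-2}$.

In particular $c\le\delta$. We compare two models $(\theta,F)$ and $(\theta',F')$, with $\theta=ae^{-c}$ and $\theta'=a$. We show that the laws of the list indicators on the $s$ trees merge.

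**Case $h<L/2$.** Take $F(t)=c(1-a)^t$ and $F'=0$. A given node in wave $t\ge1$ is listed with probability $\theta e^{F(t)}(1+O(a))$. This is $a(1+O(aL))$ in both models. Two given nodes other than the seed are both listed with probability $O(a^2)$.

By Lemma 4, the distance for one tree is $O(RaL+R^2)$. Since $R\le\sqrt a$, the distance for $s$ trees is $O(L^J\sqrt a)\to0$.

**Case $h\ge L/2$.** Take $\lambda_i=e^{-i/h}$. Let $c_i$ and $c_i'$ be the positive and negative parts of the $i$th coefficient of $\Psi$. Then $F(t)-F'(t)=\Psi(e^{-t/h})$. Put
$$\ell=\lceil(2J+1)\log_mL\rceil,\qquad\eta=(\ell/h)^k .$$
For small $a$ we have $h>2\ell$, and
$$F(t)-F'(t)=\begin{cases}c+O(\eta),&|t-h|\le4\ell,\\O(\eta),&|t-2h|\le4\ell.\end{cases} \tag{6}$$

The seed's vector has the normal law tilted by $\min(1,\Lambda)$. Tilting by $\Lambda$ instead changes the law of a tree by $O(a)$. After this change the vectors are jointly Gaussian. The $i$th coordinate has mean $\sqrt{c_i}\lambda_i^t$ in wave $t$, and covariance $\lambda_i^{\mathrm{dist}(v,w)}$ between nodes $v$ and $w$. In particular $\mathbb E\Lambda_v=O(a)$ and $\mathbb E\Lambda_v\Lambda_w=O(a^2)$ for all $v,w$.

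Waves $1,\dots,h-\ell-1$ contain a list member with probability $O(Rm^{-\ell})$. Divide the remaining waves into blocks according to the ancestor $v$ in wave $\ell$. Given the vectors in wave $\ell$, the blocks are independent. For a descendant $w$ of $v$ in wave $t\in[h-\ell,h]$, we have $\mathbb E[\Lambda_w\mid\xi_v]=e^{Y(v,t)}$, where
$$Y(v,t)=\log\theta+\sum_i\sqrt{c_i}\,\lambda_i^{t-\ell}\xi_{v,i}-\tfrac12F(2t-2\ell).$$
The Gaussian vector $Y$ has $O(\ell m^\ell)$ coordinates, and
$$\mathbb EY(v,t)=\log\theta+F(t)-\tfrac12F(2t-2\ell),$$
$$\mathrm{Cov}\big(Y(v,t),Y(v',t')\big)=F\big(t+t'-2\ell+\mathrm{dist}(v,v')\big).$$
By (6) and the choice of $\theta$ and $\theta'$, every mean and every covariance differs between the two models by $O(\eta)$.

Couple $Y$ and $Y'$ by applying the square roots of their covariance matrices $\Sigma$ and $\Sigma'$ to one standard normal vector. For positive semidefinite matrices, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|$ in operator norm [24, Theorem X.1.1]. Hence
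$$\mathbb E\big(Y(v,t)-Y'(v,t)\big)^2=O(\ell m^\ell\eta).$$
Using $|e^y-e^{y'}|\le(e^y+e^{y'})|y-y'|$ and Cauchy-Schwarz, we get
$$\mathbb E\big|e^{Y(v,t)}-e^{Y'(v,t)}\big|=O\big(a\sqrt{\ell m^\ell\eta}\big).$$

Extend the coupling to the vectors in wave $\ell$, by drawing them from their conditional laws. Apply Lemma 4 to each block, conditionally on these vectors, and then sum and take expectations. Replacing $\min(1,\Lambda_w)$ by $\Lambda_w$ costs $O(a^2)$ per node. The pair terms total $O(m^\ell(am^{h-\ell})^2)=O(R^2m^{-\ell})$. So the distance for one tree is
$$R\cdot O\Big(m^{-h}+a+(1+R)m^{-\ell}+\sqrt{\ell m^\ell\eta}\Big).$$
Multiply by $s$ and use $R\le sR\le L^J$. The result tends to zero, because
$$m^{-h}\le\sqrt a,\qquad L^{2J}m^{-\ell}\le1/L,\qquad L^{2J}\ell m^\ell\eta=O(\ell^{k+1}/L).$$

**Passage to finite networks.** Fix $a$, $s$ and $h$. Partition the values of $\xi$ into finitely many cells. Call a pair (cell, list indicator) of positive probability a *type*. Let $q_{ij}=q_{ji}>0$ be the stationary probability that a recruiter and a recruit have types $i$ and $j$.

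The joint law of recruiter and recruit has a density with respect to $\pi\otimes\pi$. Averaging this density over pairs of types gives a chain whose types are Markov, with pair law $q$. As the partition is refined, the averaged density converges in $L^1$, by martingale convergence. Couple the two chains edge by edge. The distance between their stationary trees is at most the number of edges times this $L^1$ error. Conditioning on a listed seed multiplies it by at most $1/\alpha$. So the law of the list indicators is approximated as closely as we wish.

The averaging preserves $\alpha$. It replaces the density of wave 1 by a conditional expectation, so Jensen's inequality preserves the bounds on $f$. By continuity we may also take $q_{ij}$ proportional to positive integers $e_{ij}=e_{ji}$. Put $e_i=\sum_je_{ij}$.

Choose a large $d$ divisible by every $2e_i$ in both models. For a large integer $\sigma$, take $\sigma e_i$ people of type $i$, and give each of them exactly $de_{ij}/e_i$ contacts of type $j$. This is achieved by biregular bipartite graphs between types and connected circulant graphs within types. The network is simple, connected and $d$-regular. Choose $\sigma$ and $\sigma'$ so that the two lists have the same size.

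Under the Markov rule the types follow the finite chain exactly. A repeat has probability at most $n^2/d+s^2/|A|$, which can be made arbitrarily small. Without repeats the three rules agree, and the data are determined by the list indicators.

We thus have two members of $\mathcal C(a)$ whose data laws merge, with $N/N'=\alpha'/\alpha\to e^c$. For $\epsilon<(e^c-1)/(e^c+1)$, every estimator has relative error above $\epsilon$ with probability at least $1/2-o(1)$ on one of them. So (i) fails. ∎

### 5.6 Proof of Corollary 1

Averaging $b\,\omega_v/D_v$ over the choice of $v$ gives $Z$. It is also bounded by $b\,d_{X_o}/d_{\min}$. So the proof of Theorem 1 applies unchanged.

To bound $\varepsilon_r$ for $r>t_0$, start a tree from $\pi$. Take $k=m^{r-t_0}$ nodes $v_1,\dots,v_k$ in wave $r-t_0$, and one descendant of each in wave $r$. Given wave $r-t_0$, these descendants are listed independently, with probabilities $P^{t_0}\mathbf 1_A(X_{v_i})\ge\alpha f(X_{v_i})/M$. The probability that none is listed is at most
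$$\mathbb E\exp\Big(-\frac\alpha M\sum_if(X_{v_i})\Big)\le\frac M\alpha\,\mathbb E\frac1{\sum_if(X_{v_i})}\le\frac{M\,\pi(1/f)}{\alpha k}.$$
The uniform law is at most $M\pi$, so $\varepsilon_r=O(1/(ab))$. Choose $r$ with $ab$ of order $(an)^{1/4}$, and $s=\lfloor n/b\rfloor$. Both terms of (3) are then $O((an)^{-1/2})$. ∎
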